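# Best Rates for One-Sided Kernel Estimation of a Discontinuity Point in Density Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

A jump in the $\nu$th derivative of a density can be located by maximizing the difference of a right and a left kernel estimator with bandwidth $h$. The known rate of this estimator is $n^{-1/(2\nu+1)}$ for even $\nu$, but $(nh)^{-1/(2\nu)}$ for odd $\nu$. We ask whether the method forces this dependence on parity. For $\nu\ge2$ we find the best rate over one-sided kernels, up to a logarithmic factor. The kernels may change with $n$, subject to polynomial bounds on their height and variation. With at most $m$ monotone pieces, the best rate for even $\nu$ is $\max\{(nh)^{-1/(2\nu)},(nm)^{-1/(2\nu+1)}\}$. For odd $\nu$ it is $(nh)^{-1/(2\nu)}$. The parity gap can therefore be closed, but only by oscillating kernels. The lower bounds assume that the density is positive at the jump, and that it is either piecewise polynomial near the jump or $nh^{2\nu+3}$ is bounded. Over bandwidths with $h\log n\to0$ and $nh^{2\nu+1}/\log n\to\infty$, the supremum of the exponents that the method can guarantee is $1/(2\nu)$ for both parities.

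*Keywords.* Anti-concentration, change point, one-sided kernel, oscillating kernel, rate of convergence.
*AMS subject classifications.* Primary 62G05, 62G07; Secondary 62G20, 60G55.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $[0,1]$ whose $\nu$th derivative jumps at an unknown point $\tau$. A standard way to find $\tau$ is to estimate $f^{(\nu)}(x)$ once from the data to the right of $x$ and once from the data to the left, and to maximize the difference. Müller (1992) and Loader (1996) developed this method in regression, and Huh and Carrière (2002) and Huh and Park (2004) applied it to derivatives with local polynomial fits.

For densities, Huh (2002) obtained the rate $n^{-1/(2\nu+1)}$ when $\nu$ is even and the faster rate $(nh)^{-1/(2\nu)}$ when $\nu$ is odd. Here the bandwidth satisfies $nh^{2\nu+1}\to\infty$ and $nh^{2\nu+3}\to0$. He traced the difference to the relation $K^+_\nu(0)=(-1)^\nu K^-_\nu(0)$ between his two equivalent kernels. That relation belongs to one particular construction. It is natural to ask whether other kernels would remove the dependence on parity, and how accurate the method can be made. We answer both questions under the following assumption:

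(A.1) $\nu\ge2$, and $f$ has $\nu-1$ continuous derivatives on $(0,1)$. The derivative $f^{(\nu)}$ exists and is Lipschitz on each of $(0,\tau)$ and $(\tau,1)$, and $\Delta=f^{(\nu)}(\tau+)-f^{(\nu)}(\tau-)>0$.

Minimax theory does not settle these questions. Goldenshluger, Tsybakov and Zeevi (2006) showed that the minimax rate in the corresponding white noise model is $n^{-2/(2\nu+3)}$, in agreement with Neumann (1997) for density deconvolution. They attained it by locating a zero crossing; see also Cheng and Raimondo (2008). They also discussed the loss incurred by maximizing one particular probe functional. We know of no earlier lower bound that holds over one-sided kernels, and of no one-sided kernels that improve the exponent $1/(2\nu+1)$ for even $\nu\ge 2$.

Our lower bound needs the maxima of the criterion over neighbouring intervals to be rarely close to each other. For Gaussian vectors, Chernozhukov, Chetverikov and Kato (2015) bounded the concentration of a maximum in terms of its expectation, and Belloni, Fang and Shen (2024) treated differences of maxima. We prove an inequality in the same spirit for Poisson sums. It remains effective when the criterion is almost periodic, so that its values on the two intervals are almost perfectly correlated. We also use the principle that the maximizer of a stationary process cannot concentrate in the interior of an interval; see Samorodnitsky and Shen (2013).

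Section 2 gives the new kernels and the main results. Section 3 compares the resulting exponents, and Section 4 contains the proofs.

## 2. Discontinuity Point Estimations with General Kernels

Let $K^+$ and $K^-$ be bounded nonrandom functions that vanish off $[0,1]$, may depend on $n$, and satisfy

$$\int u^lK^+(u)\,du=\int(-u)^lK^-(u)\,du=\delta_{\nu,l},\qquad 0\le l\le\nu .$$

These are the usual moment conditions for estimating $f^{(\nu)}$ from one side. The difference of the right and left estimators is

$$\widehat\Delta(x)=\frac1n\sum_{i=1}^nD(X_i-x),\qquad D(u)=\frac{\nu!}{h^{\nu+1}}\Big\{K^+\Big(\frac uh\Big)-K^-\Big(-\frac uh\Big)\Big\}.$$

Choosing the two kernels amounts to choosing a function $D$ that vanishes off $[-h,h]$ and satisfies

$$\int_0^hu^lD(u)\,du=-\int_{-h}^0u^lD(u)\,du=\nu!\,\delta_{\nu,l},\qquad0\le l\le\nu. \tag{2.1}$$

Let $Q\subset(0,1)$ be a closed interval with $\tau$ in its interior, and let $\widehat\tau$ maximize $\widehat\Delta$ over $Q$. For the bandwidth we assume:

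(A.2) $h\log n\to0$ and $nh^{2\nu+1}/\log n\to\infty$.

Fix any $p\ge1$. For $m=m_n\in\{1,2,\dots,\infty\}$, let $\mathcal K_n(h,m)$ be the class of such $D$ with the following two properties. First, the real line can be divided into at most $m$ intervals on each of which $D$ is monotone; for $m=\infty$ nothing is required. Second,

$$\sqrt h\,\|D\|_\infty\le n^{1/8}\|D\|_2,\qquad \mathrm{TV}(D)\le n^p\|D\|_\infty, \tag{2.2}$$

where TV denotes total variation. Every fixed pair of kernels of bounded variation satisfies (2.2) for large $n$. This includes all the kernels of Huh (2002). We impose no symmetry, continuity or sign condition.

We now construct the new kernels. Fix an even, piecewise polynomial function $\chi\in C^{\nu+3}$ with $0\le\chi\le1$, equal to $1$ on $[-1/2,1/2]$ and to $0$ off $(-1,1)$. Let $q$ be the function of period 2 that equals $t^2\chi(t)$ on $[-1,1]$. Put

$$r=\max\{(nh)^{-1/(2\nu)},(nm)^{-1/(2\nu+1)}\},$$

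$$a=\min(h,n^{-1/(2\nu+3)}),\quad b=\min(h,mr),\quad s=(na^{2\nu+3})^{-1/2},\quad\kappa=s/r,$$

and define

$$D=(-1)^{\nu+1}P^{(\nu+1)},\qquad P(t)=\chi(t/a)(1-\kappa t^2)+\kappa r^2\chi(t/b)\,q(t/r). \tag{2.3}$$

The idea is as follows. The mean of $\widehat\Delta(x)$ is close to $\Delta P(x-\tau)$, and (2.1) requires $P$ to be flat to order $\nu$ at zero. The first term of $P$ has a parabolic peak. The second term is a ripple that cancels the curvature of this peak near zero, so that (2.1) holds. The contribution of the ripple to $\widehat\Delta$, including its noise, is nearly periodic in $x$. The ripple therefore governs the position of $\widehat\tau$ within a period, while the parabola still selects the period.

**Theorem 2.1.** *Suppose that (A.1) and (A.2) hold. There is a constant $C_0$, depending only on $\nu$ and $\chi$, such that the kernel (2.3) belongs to $\mathcal K_n(h,C_0m)$ for large $n$. For this kernel,*

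$$\widehat\tau-\tau=O_p\Big(\max\{(nh)^{-1/(2\nu)},(nm)^{-1/(2\nu+1)}\}\Big)$$

*and*

$$\widehat\Delta(\widehat\tau)-\Delta=O_p\big((nh^{2\nu+1})^{-1/2}+h\big).$$

Thus the jump size is still estimated at the usual rate for bandwidth $h$. For the converse we need one more assumption:

(A.3) Either $nh^{2\nu+3}=O(1)$, or $f^{(\nu)}$ is constant on each side of $\tau$ in a neighbourhood of $\tau$.

The first alternative contains the bandwidth restriction $nh^{2\nu+3}\to0$ of Huh (2002). The second allows every bandwidth in (A.2), at densities for which smoothing causes no bias. For $t>0$ define

$$\rho(t)=\begin{cases}\max\{(th)^{-1/(2\nu)},(tm)^{-1/(2\nu+1)}\},&\nu\text{ even},\\ (th)^{-1/(2\nu)},&\nu\text{ odd}.\end{cases}$$

**Theorem 2.2.** *Suppose that (A.1)–(A.3) hold and $f(\tau)>0$.*

(i) *There are kernels in $\mathcal K_n(h,C_0m)$ for which $\widehat\tau-\tau=O_p(\rho(n))$.*

(ii) *For every sequence of kernels in $\mathcal K_n(h,m)$ and every $z_n=o(\rho(n\log n))$,*

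$$\Pr(|\widehat\tau-\tau|\le z_n)\to0 .$$

A discontinuous criterion need not attain its supremum. We prove (ii) for any measurable $\widehat\tau\in Q$ with $\widehat\Delta(\widehat\tau)\ge\sup_Q\widehat\Delta-2\|D\|_\infty/n$. The rates in (i) and (ii) differ by a factor of at most $(\log n)^{1/(2\nu)}$. We do not know whether this factor can be removed.

For odd $\nu$, the theorem shows that Huh's rate is the best available at the given bandwidth, up to that factor. For even $\nu$ the same is true only if the number of monotone pieces is bounded. Allowing $m$ pieces has the effect of multiplying the sample size by $m$, until the rate of the odd case is reached. Substitution in the two theorems gives the following corollaries.

**Corollary 2.1.** *Let $\nu$ be even, suppose that the assumptions of Theorem 2.2 hold, and put $m^*=(nh^{2\nu+1})^{1/(2\nu)}$.*

(i) *There are kernels with $O(m^*)$ monotone pieces for which $\widehat\tau-\tau=O_p((nh)^{-1/(2\nu)})$.*

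(ii) *If $m\log n=o(m^*)$, then $(nh)^{1/(2\nu)}|\widehat\tau-\tau|\to\infty$ in probability for all kernels in $\mathcal K_n(h,m)$.*

**Corollary 2.2.** *Suppose that (A.1) holds.*

(i) *With $h=(\log n)^{-2}$ and $m=\infty$, the kernel (2.3) gives*

$$\widehat\tau-\tau=O_p\big(n^{-1/(2\nu)}(\log n)^{1/\nu}\big).$$

(ii) *If (A.2) and (A.3) hold and $f(\tau)>0$, then $n^{1/(2\nu)}|\widehat\tau-\tau|\to\infty$ in probability for all kernels in $\mathcal K_n(h,\infty)$.*

Part (ii) applies to densities that are polynomials of degree $\nu$ on either side of $\tau$. Further smoothness assumptions away from $\tau$ therefore cannot raise the guaranteed exponent above $1/(2\nu)$.

## 3. Numerical Comparison of the Rates

Table 3.1 lists the exponents $\alpha$ in the rate $n^{-\alpha}$ that can be guaranteed under (A.1). They are computed from the formulas above. The first row is the supremum over the bandwidths allowed by Huh (2002), and the third row is also a supremum.

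TABLE 3.1 *Exponents of the rate of convergence of the location estimator*

| | $\nu=2$ | $\nu=3$ | $\nu=4$ | $\nu=5$ |
|---|---|---|---|---|
| Equivalent kernels of Huh (2002) | 1/5 | 4/27 | 1/9 | 6/65 |
| Best kernels, $h=n^{-1/(2\nu+3)}$ | 3/14 | 4/27 | 5/44 | 6/65 |
| Best kernels, any $h$ in (A.2) | 1/4 | 1/6 | 1/8 | 1/10 |
| Minimax exponent $2/(2\nu+3)$ | 2/7 | 2/9 | 2/11 | 2/13 |

For example, take $\nu=2$ and $h=n^{-1/7}$. Improving the rate from $n^{-1/5}$ to $n^{-3/14}$ then takes about $n^{1/14}$ monotone pieces. These comparisons are asymptotic, and we make no claim about moderate sample sizes.

The gap between the last two rows is the cost of requiring each side separately to estimate $f^{(\nu)}$. To see this, take $D=(-1)^{\nu+1}P^{(\nu+1)}$ with $P(t)=\chi(t/h)(1-t^2/h^2)$ and $h=n^{-1/(2\nu+3)}$. This $D$ violates (2.1) only at $l=\nu-2$, where the two one-sided moments are nonzero and cancel. The proof of Theorem 2.2(i), with the power $\nu+1$ in $P$ replaced by 2, shows that its maximizer has the known optimal rate $n^{-2/(2\nu+3)}$.

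## 4. Proofs

Throughout, $n$ is large, $C$ and $c$ are positive constants independent of $n$, and $D_x(u)=D(u-x)$. We begin with a maximal inequality used in both theorems.

**Lemma 4.1.** *Let $\xi$ be the centered counting measure of the sample, or of a Poisson process with intensity at most $Cn$. Let $B=\|D\|_\infty$ and $\mathrm{TV}(D)\le n^pB$. Let $R$ and $\phi$ be nonrandom functions with $|R|\le B$ and $|\phi|\le C$. If $\|D_x-R\|_2\le C\Omega$ for all $x$ in an interval $I$ of length at most 1, then*

$$E\sup_{x\in I}\Big|\int\phi\,(D_x-R)\,d\xi\Big|\le C\big(\Omega\sqrt{n\log n}+B\log n\big).$$

**Proof.** Divide $I$ into at most $2n^{p+1}$ cells $[x_k,x_{k+1}]$ of length at most $n^{-p-1}$. Let $v(u)$ be the variation of $D$ on $(-\infty,u]$. For $x$ in the $k$th cell,

$$|D_x-D_{x_k}|\le G_k:=\min\{2B,\ v(\cdot-x_k)-v(\cdot-x_{k+1})\}.$$

We have $\int G_k\le B/n$ and $\int G_k^2\le2B^2/n$. The supremum is therefore at most

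$$\max_k\Big|\int\phi\,(D_{x_k}-R)\,d\xi\Big|+C\max_k\Big|\int G_k\,d\xi\Big|+CB.$$

Bernstein's inequality and a union bound give the result. □

**Proof of Theorem 2.1.** The definitions and (A.2) give

$$nbr^{2\nu}=1,\qquad n^{-1/(2\nu)}\le r\le n^{-1/(2\nu+1)}=o(a),\qquad r\le b,\qquad s\ge1, \tag{4.1}$$

and $sh=\max\{(nh^{2\nu+1})^{-1/2},h\}=o((\log n)^{-1/2})$. Also $\kappa a^2\le1$. Indeed, if $a=h$, then $\kappa a^2=(r/a)^{\nu-1}(b/a)^{1/2}\le1$. Otherwise $\kappa a^2=a^2/r\le n^{1/(2\nu)-2/(2\nu+3)}\le1$.

We first check that $D\in\mathcal K_n(h,C_0m)$. Integration by parts gives

$$\int_0^hu^lD=-\int_{-h}^0u^lD=(-1)^{\nu+l}\,l!\,P^{(\nu-l)}(0),\qquad 0\le l\le\nu. \tag{4.2}$$

Since $P=1$ on $[-r/2,r/2]$, (2.1) holds. The function $D$ consists of $O(b/r)$ polynomial pieces of bounded degree, and $b/r\le\min(m,n^{1/4})$. This gives the required bounds on the number of monotone pieces and on the variation.

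The two terms of $P$ contribute at most $Ca^{-\nu-1}=Cs\sqrt{na}$ and $Csr^{-\nu}=Cs\sqrt{nb}$ to $|D|$. Hence

$$\|D\|_\infty\le Cs\sqrt{n\max(a,b)}. \tag{4.3}$$

If $b\le4a$, then (2.1) with $l=\nu$ and the Cauchy–Schwarz inequality give $\|D\|_2\ge ca^{-\nu-1/2}=csa\sqrt n$. If $b>4a$, then $|D(t)|=sr^{-\nu}|q^{(\nu+1)}(t/r)|$ on $[a,b/2]$, so $\|D\|_2\ge csb\sqrt n$. In both cases,

$$\sqrt h\,\|D\|_\infty/\|D\|_2\le C\sqrt{h/a}\le Cn^{1/14},$$

and (2.2) follows.

Next we localize $\widehat\tau$. For $G\in C^{\nu+1}$ with compact support in $(0,1)$,

$$(-1)^{\nu+1}\int G^{(\nu+1)}f=\Delta G(\tau)+\int Gf^{(\nu+1)}, \tag{4.4}$$

where $f^{(\nu+1)}$ exists almost everywhere and is bounded. Thus $E\widehat\Delta(x)=\Delta P(x-\tau)+O(h)$ uniformly on $Q$. Lemma 4.1 with $R=0$, together with (4.3), gives

$$\sup_Q|\widehat\Delta-E\widehat\Delta|=O_p\big(sh\sqrt{\log n}\big)=o_p(1).$$

We have $P(0)=1$, and $|P(t)|\le sr\to0$ for $|t|>a$. Hence $|\widehat\tau-\tau|\le a$ with probability tending to one.

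Let $P_0(t)=\chi(t/a)(1-\kappa t^2)$. Define $U$ and $H$ by

$$\widehat\Delta(x)=\Delta P_0(x-\tau)+U(x)+H(x,x),$$

$$H(x,y)=\frac{\kappa r^2}{n}\sum_{i=1}^n\Big(-\frac{\partial}{\partial u}\Big)^{\nu+1}\Big\{\chi\Big(\frac{u-x}b\Big)q\Big(\frac{u-y}r\Big)\Big\}\Big|_{u=X_i}.$$

The function $H$ has period $2r$ in $y$. We bound means by (4.4) and variances by second moments. By (4.1), for $|x-\tau|\le2h$, $0\le i\le2$ and $0\le j\le1$,

$$E\{U^{(i)}(x)\}^2\le Ca^{-2i}\big(a^2+n^{-1}a^{-2\nu-1}\big)\le Cs^2a^{2-2i}, \tag{4.5}$$

$$E\{\partial_x^i\partial_y^jH(x,y)\}^2\le Cs^2r^2b^{-2i}r^{-2j}\big(1+n^{-1}br^{-2\nu-2}\big)\le Cs^2b^{2-2i}r^{-2j}. \tag{4.6}$$

On any interval $I$,

$$\sup_Ig^2\le\frac2{|I|}\int_Ig^2+2|I|\int_Ig'^2. \tag{4.7}$$

Let $\Lambda_k$ be the supremum of $|U'(x)|+|\partial_xH(x,y)|$ over $|x-\tau|\le\min(2^kr,a)$ and all $y$. Apply (4.7) to $U'$ on $[\tau-a,\tau+a]$. Apply it in both variables to $\partial_xH$ on rectangles with sides $b$ and $2r$. Since $b\ge r$, at most $C2^k$ rectangles are needed. Therefore $E\Lambda_k^2\le Cs^22^k$.

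Suppose that $k\ge2$ and $2^{k-1}r\le|x-\tau|\le\min(2^kr,a)$. Choose $x'\in[\tau-r,\tau+r]$ with $x-x'\in2r\mathbb Z$. Then $H(x,x)=H(x,x')$, and so

$$\widehat\Delta(x)-\widehat\Delta(x')\le-\Delta\kappa r^2(4^{k-1}-1)+2^{k+1}r\Lambda_k .$$

Such an $x$ can be a maximizer only if $\Lambda_k\ge\Delta s2^k/16$. By Chebyshev's inequality this has probability at most $C2^{-k}$. Summing over $k\ge k_0$ and letting $k_0\to\infty$ proves that $\widehat\tau-\tau=O_p(r)$. Finally, (4.5)–(4.7) give

$$\widehat\Delta(\widehat\tau)-\Delta=O_p(\kappa r^2+sa+sb)=O_p(sh).\qquad\square$$

**Proof of Theorem 2.2(i).** For even $\nu$ this is Theorem 2.1. For odd $\nu$, take $D=(-1)^{\nu+1}P^{(\nu+1)}$ with

$$P(t)=\chi(t/h)\{1-(t/h)^{\nu+1}\}.$$

By (4.2), this comes from a fixed pair of piecewise polynomial kernels satisfying (2.1). We take $C_0$ at least as large as its number of monotone pieces. As in the preceding proof, $|\widehat\tau-\tau|\le h$ with probability tending to one.

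Put $U(x)=\widehat\Delta(x)-\Delta P(x-\tau)$. For $|x-\tau|\le h$ and $i=1,2$, the variance of $h^{i-1}U^{(i)}(x)$ is $O(1/(nh^{2\nu+3}))$. By (4.4), its mean is $O(1)$, and is zero under the second alternative of (A.3). Thus (4.7) gives $\sup_{|x-\tau|\le h}|U'(x)|=O_p((nh^{2\nu+3})^{-1/2})$. The inequality $\widehat\Delta(\widehat\tau)\ge\widehat\Delta(\tau)$ now yields

$$\Delta\,|\widehat\tau-\tau|^{\nu+1}h^{-\nu-1}\le|\widehat\tau-\tau|\,O_p\big((nh^{2\nu+3})^{-1/2}\big).$$

Hence $|\widehat\tau-\tau|^\nu=O_p((nh)^{-1/2})$. □

Part (ii) needs three more lemmas. Translate so that $\tau=0$, and write $z=z_n>0$ and $B=\|D\|_\infty$. Fix an integer $N\ge2$ and a number $\delta\in(0,1)$. From now on, constants may depend on $N$ but not on $\delta$.

By (A.2), $n^{1/4}\rho(n\log n)\to\infty$ and $\rho(n\log n)=o(h)$. We can therefore choose $d=d_n$ with

$$z=o(d),\qquad d=o(\rho(n\log n)),\qquad d\ge n^{-1/4}.$$

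Put $w=(N+1)d$, so that $w=o(h)$. Define a finite set $\mathcal Z\subset[-h,h]$ in one of two ways.

*Case I:* $\rho(n\log n)=(nh\log n)^{-1/(2\nu)}$. Let $\mathcal Z=w\mathbb Z\cap[-h,h]$.

*Case II:* otherwise. Then $\nu$ is even and $\rho(n\log n)=(nm\log n)^{-1/(2\nu+1)}<h/m$. Let $\mathcal Z$ consist of $0$, $\pm h$, and those endpoints of the monotone pieces that lie in $[-h,h]$.

In either case $0\in\mathcal Z$, and $D$ is monotone on every interval at distance more than $w$ from $\mathcal Z$. The cardinality $M$ of $\mathcal Z$ satisfies

$$Md\le Ch,\qquad nMd^{2\nu+1}\log n\to0. \tag{4.8}$$

A translate of an oscillating kernel can be very close to the kernel itself. The next lemma shows that translation still moves its squared mass by a definite amount.

**Lemma 4.2.** *There are numbers $\Omega>0$ and $c_0$, with $c_0=0$ in Case I, and functions $R$ and $\phi$ supported in $[-2h,2h]$, with $|R|\le B$ and $|\phi|\le C$, for which the following holds. Put*

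$$\ell^2=\int_{-w}^w(D-c_0)^2,\qquad\Theta=\frac{\Omega^2}M+\ell^2+\frac{d^2}{h^2}\|D\|_2^2.$$

*Then $\Theta\le C\Omega^2$, and $\|D_x-R\|_2\le C\Omega$ for $|x|\le w$. Moreover, if $x,y\in[-w,w]$ and $y-x\ge d/2$, then*

$$\Theta\le\int\phi\,\{(D_y-R)^2-(D_x-R)^2\}+C\|D_y-D_x\|_2^2. \tag{4.9}$$

**Proof.** Let $[\alpha_i,\beta_i]$ be the components of $\mathcal Z+[-10w,10w]$, with index $0$ for the one containing zero. Their lengths lie between $20w$ and $20wM$. Put $c_i=D(\beta_i)$. Let $R=c_i$ on $[\alpha_i,\beta_i]$, and $R=D$ elsewhere. Let

$$\mathcal G=\{v:\operatorname{dist}(v,\mathcal Z)\ge6w\},\qquad \omega(v)=|D(v+2w)-D(v-2w)|.$$

For $v\in\mathcal G$, $D$ is monotone on $[v-2w,v+4w]$. The set $\mathcal G$ contains all points outside the components, and all points within $w$ of their endpoints. Define

$$\Omega_1^2=\sum_i\int_{\alpha_i+w}^{\beta_i-w}(D-c_i)^2,\qquad\Omega_2^2=\int_{\mathcal G}\omega^2,\qquad\Omega^2=\Omega_1^2+\Omega_2^2 .$$

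In Case I there is a single component and $\beta_0>h$, so $c_0=0$.

By monotonicity,

$$|D(v)-c_i|\le\omega(v)\quad\text{if }|v-\beta_i|\le w. \tag{4.10}$$

Similarly, $|D(v)-c_i|\le|D(v+2w)-c_i|+\omega(v)$ if $|v-\alpha_i|\le w$. Therefore

$$\sum_i\int_{\alpha_i-w}^{\beta_i+w}(D-c_i)^2\le C\Omega^2 .$$

Outside the components, $|D_x-R|\le\omega$ for $|x|\le w$. Together these give $\|D_x-R\|_2\le C\Omega$.

Now let $t=y-x\in[d/2,2w]$ and $k=\lceil4w/t\rceil$. Then $k\le C$ and $4w\le kt\le6w$. On $\mathcal G$ we have $\omega(v)\le|D(v-2w+kt)-D(v-2w)|$. Also, a translate of $D$ by $\lceil3h/t\rceil t$ has support disjoint from that of $D$. Telescoping in both cases gives

$$\Omega_2\le C\|D_y-D_x\|_2,\qquad\frac dh\|D\|_2\le C\|D_y-D_x\|_2. \tag{4.11}$$

Since $\|D_y-D_x\|_2\le C\Omega$ and $\ell\le\Omega_1$, it follows that $\Omega>0$ and $\Theta\le C\Omega^2$.

Finally, define $\phi=(2w/d)\sum_i\phi_i$, where

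$$\phi_i(u)=1_{[\alpha_i,\beta_i]}(u)\Big[\frac{u-\alpha_i}{wM}+1_{\{i=0\}}\min\Big\{4,\frac{(u+2w)_+}{w}\Big\}\Big].$$

Each $\phi_i$ takes values in $[0,24]$ and is nondecreasing on $(-\infty,\beta_i]$. A change of variables gives

$$\int\phi_i\{(D_y-R)^2-(D_x-R)^2\}=\int\{\phi_i(v+y)-\phi_i(v+x)\}\{D(v)-c_i\}^2\,dv .$$

The first factor on the right is nonnegative unless $|v-\beta_i|\le w$, and there it is at least $-24$. On $[\alpha_i+w,\beta_i-w]$ it is at least $(d/2w)(M^{-1}+1_{\{|v|\le w\}})$. Summing over $i$ and using (4.10), we obtain

$$\int\phi\,\{(D_y-R)^2-(D_x-R)^2\}\ge\Omega_1^2/M+\ell^2-C\Omega_2^2 .$$

With (4.11), this proves (4.9). □

Define

$$\mathcal E=\Omega\sqrt{n\log n},\qquad\mu=\delta\,n\Theta/\mathcal E .$$

The arithmetic–geometric mean inequality gives

$$\mu\ge\delta\sqrt{\frac n{M\log n}}\ \max\Big(\ell,\frac dh\|D\|_2\Big).$$

By (2.2), (4.8) and $d\ge n^{-1/4}$, it follows that

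$$\frac B\mu\le\frac{Ch\sqrt{\log n}}{\delta\,n^{3/8}d^{3/2}}\to0,\qquad\frac{n\ell d^{\nu+1/2}}\mu\to0,\qquad\frac{d\,\mathcal E}\mu\le\frac{Md\log n}\delta\to0. \tag{4.12}$$

Also $\mu\log n\le C\mathcal E$, because $\Theta\le C\Omega^2$. Hence $B\log n=o(\mathcal E)$, and the bound in Lemma 4.1 for $I=[-w,w]$ is at most $C\mathcal E$.

We now pass to a Poisson model. Let

$$f_0(u)=\sum_{l=0}^\nu f^{(l)}(0-)\frac{u^l}{l!}+\Delta\frac{u_+^\nu}{\nu!}.$$

For $0\le\theta\le Nd$, let $\mathbb P_\theta$ be the law of a Poisson process $\eta$ on $W=[-2h,2h]$ with intensity $\lambda_\theta(u)=nf_0(u-\theta)$. Since $f(0)>0$ and $\nu\ge2$, we have $cn\le\lambda_\theta\le Cn$ and $|\partial_\theta\lambda_\theta|\le C\lambda_\theta$.

Let $\Gamma\subset[-z,z]$ be a nonempty finite set. None of the bounds below depends on $\Gamma$. For $0\le j\le N$ put

$$A_j=\max_{x\in jd+\Gamma}\Big\{\int D_x\,d\eta-\int D_x\lambda_\theta\Big\},$$

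and let $T_j$ be the smallest maximizer. The centering always uses the same $\theta$ as the probability measure.

A superscript $u$ means that a quantity is recomputed after a point at $u$ has been added to $\eta$. The Mecke equation (Last and Penrose, 2017, Theorem 4.1) states that, for bounded measurable $V$,

$$\mathbb E_\theta\int V(u;\eta)\,\eta(du)=\mathbb E_\theta\int V^u(u)\,\lambda_\theta(u)\,du .$$

Let $\sigma(t)=1/(1+e^{-t})$. We shall use that $\sigma'$ is even and that

$$|\sigma''|\le\sigma',\qquad \sigma'(t+t')\le e^{|t'|}\sigma'(t),\qquad |\sigma(t)-1_{\{t\ge0\}}|\le2\sigma'(t).$$

**Lemma 4.3.** *Let $0\le i<j\le N$ and $t\in\mathbb R$. Put $F=(A_j-A_i-t)/\mu$ and $g=D_{T_j}-D_{T_i}$. Then, uniformly in $t$ and $\theta$,*

$$\mathbb E_\theta\Big[\sigma'(F)\int g^2\lambda_\theta\Big]\le C\mu\,\mathcal E,\qquad\mathbb E_\theta\,\sigma'(F)\le C\delta .$$

*In particular, $\mathbb P_\theta(|A_j-A_i-t|\le\mu)\le C\delta$.*

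**Proof.** We omit the subscript $\theta$. Put $e_j(u)=D_{T_j^u}(u)-D_{T_j}(u)$. Comparing the old and new maximizers shows that

$$0\le A_j^u-A_j-D_{T_j}(u)\le e_j(u). \tag{4.13}$$

In particular $e_j\ge0$. The centered integral of $R$ has mean zero, so the Mecke equation and Lemma 4.1 give

$$\mathbb E\int e_j\lambda=\mathbb EA_j\le C\mathcal E. \tag{4.14}$$

For nonrandom functions $\psi_1,\psi_2$ bounded by $C$, put

$$V=\psi_1(D_{T_i}-R)+\psi_2(D_{T_j}-R).$$

Then $|V|\le CB$ and $|V^u(u)-V(u)|\le C\{e_i(u)+e_j(u)\}$. By the Mecke equation,

$$\mathbb E\Big[\sigma(F)\Big\{\int V\,d\eta-\int V\lambda\Big\}\Big]=\mathbb E\int\{\sigma(F^u)V^u(u)-\sigma(F)V(u)\}\lambda(u)\,du .$$

The left side is $O(\mathcal E)$ by Lemma 4.1. With (4.14), this gives

$$\Big|\mathbb E\int\{\sigma(F^u)-\sigma(F)\}V(u)\lambda(u)\,du\Big|\le C\mathcal E .$$

Since $|g|\le2B\le\mu$, Taylor's formula and (4.13) give

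$$\Big|\sigma(F^u)-\sigma(F)-\sigma'(F)\frac{g(u)}\mu\Big|\le C\sigma'(F)\frac{g(u)^2}{\mu^2}+\frac{e_i(u)+e_j(u)}\mu .$$

Combining the last two displays with (4.14), we obtain

$$\Big|\mathbb E\Big[\sigma'(F)\int gV\lambda\Big]\Big|\le C\mu\,\mathcal E+C\frac B\mu\,\mathbb E\Big[\sigma'(F)\int g^2\lambda\Big]. \tag{4.15}$$

First take $\psi_2=-\psi_1=1$, so that $V=g$. Since $B/\mu\to0$, the last term of (4.15) can be absorbed into the left side. This proves the first assertion.

Next take $\psi_1=\psi_2=n\phi/\lambda$. Then

$$\int gV\lambda=n\int\phi\,\{(D_{T_j}-R)^2-(D_{T_i}-R)^2\}.$$

Since $T_j-T_i\ge d-2z\ge d/2$, we may apply (4.9). Together with (4.15) and the first assertion, it gives $n\Theta\,\mathbb E\sigma'(F)\le C\mu\mathcal E=C\delta n\Theta$. □

The last lemma shows that the centered maxima are approximately stationary.

**Lemma 4.4.** *Fix $0\le k\le N$ and real numbers $t_j$, and let $\mathcal B=\{A_k-A_j\ge t_j\text{ for all }j\ne k\}$. Then, uniformly in $\theta$ and the $t_j$,*

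$$|\mathbb P_\theta(\mathcal B)-\mathbb P_0(\mathcal B)|\le C\delta+o(1).$$

**Proof.** Write $A=(A_0,\dots,A_N)$, $F_j=(A_k-A_j-t_j)/\mu$ and $\Psi(A)=\prod_{j\ne k}\sigma(F_j)$. By Lemma 4.3,

$$|\mathbb E_\theta\Psi(A)-\mathbb P_\theta(\mathcal B)|\le2\sum_{j\ne k}\mathbb E_\theta\sigma'(F_j)\le C\delta .$$

For fixed $\eta$, $A_j$ is a maximum of finitely many continuously differentiable functions of $\theta$. It is therefore Lipschitz in $\theta$, with derivative $-\int D_{T_j}\partial_\theta\lambda_\theta$ almost everywhere. The logarithmic derivative of the likelihood ratio $d\mathbb P_\theta/d\mathbb P_0$ is

$$\int\frac{\partial_\theta\lambda_\theta}{\lambda_\theta}\,d\eta-\int\partial_\theta\lambda_\theta .$$

By Fubini's theorem and the Mecke equation, $\mathbb E_\theta\Psi(A)$ is absolutely continuous in $\theta$, with derivative

$$\mathbb E_\theta\int\Big\{\Psi(A^u)-\Psi(A)-\sum_j\partial_j\Psi(A)D_{T_j}(u)\Big\}\,\partial_\theta\lambda_\theta(u)\,du .$$

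By (4.13) and Taylor's formula, the expression in braces is bounded in absolute value by

$$\frac C\mu\sum_je_j(u)+\frac C{\mu^2}\sum_{j\ne k}\sigma'(F_j)\{D_{T_k}(u)-D_{T_j}(u)\}^2 .$$

By (4.14) and Lemma 4.3, the derivative is at most $C\mathcal E/\mu$ in absolute value. Its integral over $[0,Nd]$ tends to zero by (4.12). □

**Proof of Theorem 2.2(ii).** For a point configuration $\eta$ on $W$, put $S(x)=\int D_x\,d\eta$ and

$$\mathcal A=\Big\{\sup_{|x|\le z}S(x)\ge\sup_{|x|\le w}S(x)-2B\Big\}.$$

We first show that

$$\limsup_{n\to\infty}\mathbb P_0(\mathcal A)\le\frac2{N+1}. \tag{4.16}$$

The function $D$ has countably many discontinuities. Almost surely, therefore, at most one summand of $S$ is discontinuous at any given $x$, simultaneously for all $x$. The supremum of $S$ over the rationals of $[-z,z]$ is then within $2B$ of its supremum over $[-z,z]$. Hence we can choose the finite set $\Gamma$ so that

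$$\mathbb P_0\Big(\max_\Gamma S<\sup_{|x|\le z}S(x)-3B\Big)\le\frac1n .$$

By translation, for each $0\le k\le N$,

$$\mathbb P_{kd}\Big(\max_{kd+\Gamma}S\ge\max_{jd+\Gamma}S-5B\ \text{ for }0\le j\le N\Big)\ge\mathbb P_0(\mathcal A)-\frac1n. \tag{4.17}$$

The moment conditions (2.1) and the Cauchy–Schwarz inequality give, for $|x|\le w$,

$$\int D_xf_0=\Delta+\frac\Delta{\nu!}\int_{-x}^0D(v)(v+x)^\nu dv=\Delta+\frac{\Delta c_0x^{\nu+1}}{(\nu+1)!}+O(\ell d^{\nu+1/2}).$$

Put $\gamma=n\Delta c_0d^{\nu+1}/(\nu+1)!$. By (4.12) and $z=o(d)$, uniformly for $x\in jd+\Gamma$,

$$\mathbb E_{kd}S(x)=n\Delta+\gamma(j-k)^{\nu+1}+o(|\gamma|+\mu).$$

There is thus a nonrandom $\zeta=o(|\gamma|+\mu)$ such that the event in (4.17) is contained in

$$\mathcal B_k=\{A_k-A_j\ge\gamma(j-k)^{\nu+1}-\zeta\ \text{ for all }j\ne k\}.$$

Lemma 4.4 now gives

$$\mathbb P_0(\mathcal B_k)\ge\mathbb P_0(\mathcal A)-C\delta-o(1),\qquad0\le k\le N. \tag{4.18}$$

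Parity enters at this point. In Case I we have $\gamma=0$, and in Case II the power $\nu+1$ is odd. In both cases $t\mapsto\gamma t^{\nu+1}$ is an odd function. Therefore, for $i<j$,

$$\mathcal B_i\cap\mathcal B_j\subset\{|A_j-A_i+\gamma(j-i)^{\nu+1}|\le\zeta\}. \tag{4.19}$$

If $|\gamma|\le\mu$, then $\zeta\le\mu$, and each such intersection has probability at most $C\delta$ by Lemma 4.3.

If $|\gamma|>\mu$, then no three of the events can occur together. Indeed, applying (4.19) to the three pairs from $i<j<k$ would give

$$|\gamma|\,\{(k-i)^{\nu+1}-(j-i)^{\nu+1}-(k-j)^{\nu+1}\}\le3\zeta=o(|\gamma|),$$

although the expression in braces is at least 1.

In either case $\sum_k\mathbb P_0(\mathcal B_k)\le2+C\delta$. Sum (4.18) over $k$, let $n\to\infty$, and then let $\delta\to0$. This proves (4.16).

It remains to return to the sample. If $|\widehat\tau|\le z$, then the observations in $W$ form a configuration in $\mathcal A$. The total variation distance between the binomial law with parameters $(n,\pi)$ and the Poisson law with mean $n\pi$ is at most $\pi$ (Barbour and Hall, 1984). The law of this configuration is therefore within $O(h)$ of that of a Poisson process with intensity $nf$ on $W$.

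The likelihood ratio of that process with respect to $\mathbb P_0$ has second moment

$$\exp\Big\{n\int_W\frac{(f-f_0)^2}{f_0}\Big\}.$$

Under the first alternative of (A.3) this is bounded, because $|f-f_0|=O(h^{\nu+1})$ on $W$. Under the second it equals 1. By the Cauchy–Schwarz inequality and (4.16),

$$\limsup_{n\to\infty}\Pr(|\widehat\tau|\le z)\le C_1\Big(\frac2{N+1}\Big)^{1/2},$$

where $C_1$ does not depend on $N$. Letting $N\to\infty$ completes the proof. □

## REFERENCES

Barbour, A. D. and Hall, P. (1984). "On the rate of Poisson convergence", *Mathematical Proceedings of the Cambridge Philosophical Society*, **95**, 473–480.

Belloni, A., Fang, E. X. and Shen, S. (2024). "Anti-concentration inequalities for the difference of maxima of Gaussian random vectors", arXiv:2408.13348.

Cheng, M.-Y. and Raimondo, M. (2008). "Kernel methods for optimal change-points estimation in derivatives", *Journal of Computational and Graphical Statistics*, **17**, 56–75.

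Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). "Comparison and anti-concentration bounds for maxima of Gaussian random vectors", *Probability Theory and Related Fields*, **162**, 47–70.

Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). "Optimal change-point estimation from indirect observations", *The Annals of Statistics*, **34**, 350–372.

Huh, J. (2002). "Nonparametric discontinuity point estimation in density or density derivatives", *Journal of the Korean Statistical Society*, **31**, 261–276.

Huh, J. and Carrière, K. C. (2002). "Estimation of regression functions with a discontinuity in a derivative with local polynomial fits", *Statistics and Probability Letters*, **56**, 329–343.

Huh, J. and Park, B. U. (2004). "Detection of a change point with local polynomial fits for the random design case", *Australian and New Zealand Journal of Statistics*, **46**, 425–441.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*, Cambridge University Press, Cambridge.

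Loader, C. R. (1996). "Change point estimation using nonparametric regression", *The Annals of Statistics*, **24**, 1667–1678.

Müller, H. G. (1992). "Change-points in nonparametric regression analysis", *The Annals of Statistics*, **20**, 737–761.

Neumann, M. H. (1997). "Optimal change-point estimation in inverse problems", *Scandinavian Journal of Statistics*, **24**, 503–521.

Samorodnitsky, G. and Shen, Y. (2013). "Is the location of the supremum of a stationary process nearly uniformly distributed?", *The Annals of Probability*, **41**, 3494–3517.
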